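# Bootstrap Model Selection in Factor-Augmented Regressions with Too Many Estimated Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Djogbenou (2019) selects estimated factors with a bootstrap that inflates the regression residuals by $\sqrt{T/\kappa}$. His consistency theorem assumes that the number $r$ of factors is known and that $\kappa\to\infty$ with $\kappa=o(\min\{N,T\})$. We study how far these conditions can be relaxed when $R>r$ principal components are extracted, for strong factors and no observed regressors. Suppose first that the second moments of factors and loadings converge at the usual rate and that the regression errors are i.i.d. with eight moments. The rule then stays consistent for all $R\le\min\{N,T/2\}$ if also $\kappa R^{1/4}=O(T)$, and an example shows that this condition cannot be weakened. Our main result concerns a homoscedastic Gaussian design with $N$ proportional to $T$ and $R\le T^{1-\delta_0}$. There, a fixed number of superfluous factors is asymptotically selected all together or not at all, with an explicit probability. A diverging number is discarded entirely, even without inflation. Extracting more useless factors can therefore turn an inconsistent rule into a consistent one.

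**Keywords:** Factor models, overestimated number of factors, consistent model selection, wild bootstrap, random matrices.

**JEL classification:** C38, C52, C55.

## 1 Introduction

A factor-augmented regression is usually built in two steps. The number of factors in a large panel is estimated first, for instance as in Bai and Ng (2002). A subset of the estimated factors is then chosen to explain the regressand. For the second step, Groen and Kapetanios (2013) propose information criteria. Djogbenou (2019) adapts the bootstrap rule of Shao (1996), using the scheme of Gonçalves and Perron (2014) to re-extract the factors in each bootstrap sample. His theorem takes the first step to be exactly right and requires the inflation $T/\kappa$ to diverge.

Applied researchers often extract more factors than the panel contains. Moon and Weidner (2015), Barigozzi and Cho (2020) and Liao, Tong, Wang and Xiu (2026) study estimation and inference in that case. The last paper describes the extra principal components when their number is fixed. Selection is more exposed to overestimation than inference is, because each extra component is another chance to overfit. With $L$ useless orthogonal regressors and normal errors, an information criterion needs a penalty of about $2\log L$ per regressor (Foster and George, 1994). Heavier tails call for a power of $L$ (Shao, 1997; Kim, Kwon and Choi, 2012).

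We first show that the bootstrap rule pays a price of this kind in the worst case. With $R$ extracted factors and eight error moments, the additional condition is exactly $\kappa R^{1/4}=O(T)$. Djogbenou suggests $\kappa=\min\{N,T\}^{3/4}$ as a convenient choice. When $N$ and $R$ are of order $T$, this is the largest order that works for every model satisfying our assumptions.

Our main result is that the price disappears in a homoscedastic Gaussian panel with $N/T\to c\in(0,\infty)$. If the number $L$ of superfluous factors is fixed, the rule asymptotically keeps all of them or none. It keeps them with limiting probability $P(\chi^2_L/L>\tau_0/\omega)$, where $\tau_0=\lim T/\kappa$ and $\omega<1$ is an explicit function of $c$. If $L$ diverges, at any rate up to $T^{1-\delta_0}$, the rule keeps none of them, even for $\kappa=T$. This gives a necessary and sufficient condition for consistency. It also shows that the rule detects coefficients smaller, by a factor of almost $\sqrt{\log L}$, than any information criterion can detect among the same candidates.

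The cause is the re-extraction of the factors. The bootstrap treats the superfluous components as signal, and their span partly survives in the bootstrap panel. Their singular values are so close together, however, that the bootstrap noise scrambles the components within this span. The $j$th bootstrap factor then bears no special relation to the $j$th sample factor, and a lucky correlation with the regressand is averaged away.

Several ingredients come from earlier work. Ye and Weiss (2003) and Luo and Li (2016) use the bootstrap variability of eigenvectors to estimate a rank in fixed dimension. The constant $\omega$ is the overlap formula of Benaych-Georges and Nadakuditi (2012), evaluated at the edge of the noise spectrum. Gaussian matrix limits for multiple outliers appear in Bai and Yao (2008) and Knowles and Yin (2014). We use Gaussian integration by parts as in Pastur and Shcherbina (2011), and bound eigenvectors by resolvents as in Erdős, Schlein and Yau (2009). The outlier results do not apply directly here. The bootstrap noise has the squared residuals as its variances, these depend on the superfluous components, and the number of components grows.

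Section 2 gives the settings and assumptions, and Section 3 the results. Section 4 compares them with published simulations. Section 5 concludes, and the proofs are in the Appendix.

## 2 Settings and Assumptions

We observe a $T$-vector $y$ and a $T\times N$ panel $X$ with
$$y=F\alpha+\varepsilon,\qquad X=F\Lambda'+e,$$
where $F$ is $T\times r$, $\Lambda$ is $N\times r$, and $r\ge1$ is fixed. There are no observed regressors. Limits are taken as $n=\min\{N,T\}\to\infty$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $C$ for a generic constant.

Let $X=\sum_jd_ju_jv_j'$ be the singular value decomposition, with $d_1\ge d_2\ge\cdots$. The estimated factors are $\sqrt Tu_1,\dots,\sqrt Tu_R$, where $R$ is nonrandom and $r<R\le\min\{N,T/2\}$. Those indexed by
$$J=\{r+1,\dots,R\},\qquad L=R-r,$$
are called *superfluous*. For $m\subseteq\{1,\dots,R\}$, let $P_m=\sum_{j\in m}u_ju_j'$. We write $P_R$ when $m$ is the full set, and $\tilde e=(I-P_R)X$. The smallest correct set is $m_0=\{j\le r:\alpha_j\ne0\}$, and a rule $\hat m$ is consistent if $P(\hat m=m_0)\to1$.

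**Assumption 1. (factor model)**

(a) $F'F/T=I_r+O_P(n^{-1/2})$ and $\Lambda'\Lambda/N=\Sigma_\Lambda+O_P(n^{-1/2})$, where $\Sigma_\Lambda$ is diagonal with strictly decreasing positive entries.

(b) $\|e\|^2=O_P(NT/\sqrt n)$, $\|e\Lambda\|^2=O_P(NT)$ and $\mathrm EX_{ti}^4\le C$.

**Assumption 2. (regression)** The $\varepsilon_t$ are i.i.d. and independent of $(X,F)$. Their law is fixed, with mean zero, variance $\sigma^2>0$ and $\mathrm E\varepsilon_t^8<\infty$. The nonrandom vector $\alpha$ may depend on $T$ but is bounded.

**Assumption 3. (Gaussian design)** The rows of $F$ are $\mathrm N(0,I_r)$, the rows of $\Lambda$ are $\mathrm N(0,\Sigma_\Lambda)$, $e_{ti}\sim\mathrm N(0,1)$ and $\varepsilon_t\sim\mathrm N(0,\sigma^2)$, all independent. The bootstrap multipliers defined below are $\mathrm N(0,1)$. Moreover, $N/T\to c\in(0,\infty)$ and $R\le T^{1-\delta_0}$ for some $\delta_0>0$.

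The normalization in Assumption 1 (a) identifies the $j$th estimated factor with the $j$th latent one. The rates there are not imposed by Djogbenou (2019), and we use them to control the rotation. Assumption 1 (b) allows weak dependence and heteroscedasticity in both dimensions. Assumption 3 is a version of his first three simulation designs with homoscedastic errors and no intercept.

## 3 Model Selection

### 3.1 The Bootstrap Rule

We apply the algorithm of Djogbenou (2019) with $R$ in place of $r$. Throughout, $\tau=T/\kappa$.

**Algorithm**

1. Set $X^*=P_RX+\tilde e\circ\eta$, where the multipliers $\eta_{ti}$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. Let $u_j^*,v_j^*$ be the singular vectors of $X^*$, and $P_m^*=\sum_{j\in m}u_j^*u_j^{*\prime}$.
2. Independently, draw the $\varepsilon_t^*$ with replacement from the centered entries of $(I-P_R)y$, multiplied by $\{\tau/(1-R/T)\}^{1/2}$. Denote their variance by $\tau\hat\sigma^2$, and set $y^*(m)=P_my+\varepsilon^*$.
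3. Let $\hat m$ minimize $\hat\Gamma_\kappa(m)=T^{-1}\mathrm E^*\|y-P_m^*y^*(m)\|^2$ over all $2^R$ subsets.

As in his Theorem 3, $\mathrm E^*$ is the exact expectation given the data. Define
$$Q_j=\mathrm E^*(u_j^*u_j^{*\prime}),\qquad Q_m=\sum_{j\in m}Q_j.$$
These matrices depend only on $X$, with $\operatorname{tr}Q_j=1$ and $0\preceq Q_m\preceq I$. The decomposition $y-P_m^*P_my=(I-P_m^*)y+P_m^*(I-P_m)y$ is orthogonal, so
$$T\hat\Gamma_\kappa(m)=\|y\|^2+\sum_{j\in m}\big(\tau\hat\sigma^2-y'Q_jy\big)+y'(I-P_m)Q_m(I-P_m)y.\tag{1}$$
If $Q_j=u_ju_j'$ for all $j$, this is an information criterion with penalty $\tau$.

### 3.2 The Largest Admissible $\kappa$ in Approximate Factor Models

**Theorem 1.** *Suppose that Assumptions 1–2 hold and $\alpha$ is fixed. If $\kappa\to\infty$, $\kappa/n\to0$ and $\kappa R^{1/4}=O(T)$, then $P(\hat m=m_0)\to1$.*

Since $R\le n$, the choice $\kappa=n^{3/4}$ always qualifies. The next theorem shows that the last condition is necessary over this class of models.

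**Theorem 2.** *Let $N,T,R,\kappa$ be sequences with $\kappa/n\to0$ and $\kappa R^{1/4}/T$ unbounded. There is a model satisfying Assumptions 1–2, with $r=1$ and $\alpha=1$, for which $\liminf P(\hat m=m_0)=0$.*

The example is extreme: its superfluous factors are period dummies that the bootstrap reproduces exactly. We now turn to a panel in which they are ordinary noise.

### 3.3 All-or-None Selection in the Gaussian Design

Define
$$\theta=1+\sqrt c,\qquad\omega=\frac{\theta^4-c}{\theta^4+\theta^2}<1.$$
For $N=T$, $\omega=3/4$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, that $T/\kappa\to\tau_0\in[1,\infty]$, and that $L$ is either fixed or tends to infinity.*

*(a) If $L$ is fixed, then $\hat m\cap J$ equals $\emptyset$ or $J$ with probability tending to one, and*
$$P(J\subseteq\hat m)\to P\big(\chi^2_L/L>\tau_0/\omega\big).$$

*(b) If $L\to\infty$, then $P(\hat m\cap J=\emptyset)\to1$.*

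*(c) In both cases, with probability tending to one,*
$$\hat m\setminus J=\{j\le r:(u_j'y)^2>\tau\hat\sigma^2\}.$$

The rule thus applies separate $t$-tests to the true factors. It applies one joint test to a fixed number of superfluous factors, and discards a growing number. It is never told which factors are which.

**Corollary 3.1.** *Suppose that the conditions of Theorem 3 hold.*

*(a) Let $\alpha$ be fixed and $\kappa\to\infty$. The rule is consistent if and only if either $\tau_0=\infty$, or both $L\to\infty$ and $m_0=\{1,\dots,r\}$.*

*(b) Let $L\to\infty$, $m_0\neq\emptyset$ and $\alpha_{\min}=\min_{j\in m_0}|\alpha_j|$. The rule is consistent if $\kappa=o(T)$ and $\kappa\alpha_{\min}^2\to\infty$. In contrast, consider any criterion over the same subsets that ranks models of equal size by their residual sums of squares. If $\limsup T\alpha_{\min}^2/(2\sigma^2\log L)<1$, it selects $m_0$ with probability tending to zero.*

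Suppose that all true factors are relevant and $N=T$. The uninflated bootstrap, with $\kappa=T$, then overfits with limiting probability $e^{-4/3}\approx0.26$ when $L=2$. It is consistent when $L\to\infty$. In part (b), a suitable $\kappa$ exists whenever $T\alpha_{\min}^2\to\infty$, the usual parametric requirement. That comparison concerns rules that search all $R$ candidates. An information criterion applied after a correct first step does not pay the logarithm.

## 4 Simulation Evidence

We report no new simulations. Table 5 of Djogbenou (2019), however, uses $r=2$, $R=4$ and $\kappa=n^{3/4}$. Table 1 regroups its frequencies by the number of superfluous factors selected. It also gives the approximation $e^{-\tau/\omega}$ from Theorem 3 (a).

**Table 1: Frequencies of selecting superfluous factors, in percent**

| $(N,T)$ | Formula, both | Bootstrap, both | Bootstrap, one | Leave-$d$-out, both | Leave-$d$-out, one |
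|---|---|---|---|---|---|
| (100, 100) | 1.5 | 1.0 | 2.0 | 0.1 | 8.2 |
| (200, 100) | 2.0 | 1.6 | 2.2 | 0.1 | 9.2 |
| (100, 200) | 0.0 | 0.0 | 0.0 | 0.0 | 1.1 |
| (200, 200) | 0.7 | 0.2 | 1.1 | 0.0 | 6.1 |

Compared with cross-validation, the bootstrap selects a single superfluous factor much less often, and the pair at least as often. Single selections have not vanished at these sample sizes. The comparison is only indicative, since that design has an intercept, heteroscedastic errors and equally strong factors.

## 5 Conclusion

Under Assumptions 1–2, the bootstrap rule does not need the number of factors, and the exact worst-case price is $\kappa R^{1/4}=O(T)$. In the Gaussian design there is no price. Diverging inflation is needed there only to remove irrelevant true factors or a bounded number of superfluous ones. We have not extended Theorem 3 to heteroscedastic panels or observed regressors. Theorem 2 shows that some restriction beyond Assumptions 1–2 is unavoidable.

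## 6 Appendix: Proofs of Results in Section 3

We use two standard tools. The first is the Davis–Kahan theorem. If the $j$th eigenvalue of a symmetric matrix is at distance $d$ from the others, a symmetric perturbation of norm $x$ moves the $j$th eigenvector, up to sign, by at most $Cx/d$. The second is concentration. A $K$-Lipschitz function of independent standard normals is sub-Gaussian about its mean with scale $K$. For independent uniform rotations of dimension of order $T$, with the Frobenius norm, the scale is $CK/\sqrt T$ (Meckes, 2019, Theorem 5.17).

Write $\mu=F\alpha$, and let $F^{(j)}$ be the $j$th column of $F$.

**Lemma 6.1.** *Under Assumptions 1–2, $\hat\sigma^2\to_P\sigma^2$, and for $j\le r$ and suitable signs,*
$$\|u_j-F^{(j)}/\sqrt T\|=O_P(n^{-1/2}),\qquad\mathrm E^*\|u_j^*u_j^{*\prime}-u_ju_j'\|^2=O_P(1/n).$$

The other lemmas also use Assumption 3. Put
$$\rho=\sqrt{R/T},\qquad\theta_k=d_k/\sqrt T,\qquad U_J=(u_k)_{k\in J},\qquad\bar Q_j=U_J'Q_jU_J.$$
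We write $a\lesssim b$ or $a=\tilde O(b)$ when $\|a\|\le(\log T)^Cb$ for large $T$. In particular, $\tilde O(\rho)=o(1)$.

Split the coordinates of $\mathbb R^{T+N}$ into two blocks of sizes $T$ and $N$, with projections $\Pi_1,\Pi_2$. Embed the $u$'s in the first block and the $v$'s in the second. Then
$$\frac1{\sqrt T}\begin{pmatrix}0&X^*\\X^{*\prime}&0\end{pmatrix}=\mathcal U\Theta\mathcal U'+H,\qquad\mathcal U=(u_1,v_1,\dots,u_R,v_R),\qquad\Theta=\bigoplus_{k\le R}\begin{pmatrix}0&\theta_k\\\theta_k&0\end{pmatrix}.$$
The leading eigenvalues $\ell_1\ge\ell_2\ge\cdots$ of this matrix have eigenvectors $w_j=(u_j^*+v_j^*)/\sqrt2$.

Given $X$, the symmetric matrix $H$ has independent centered Gaussian entries above the diagonal. Its matrix of variances $s$ has entries $\tilde e_{ti}^2/T$ between the blocks and zero within them. Let $\nu=\|\tilde e\|_F^2/(NT)$, let $s^0$ equal $\nu/T$ between the blocks and zero within them, and put $B=s-s^0$.

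**Lemma 6.2.** *We have $\|U_J'F\|=o_P(1)$, and the following hold with probability tending to one.*

*(a) $\theta_1/\sqrt T,\dots,\theta_r/\sqrt T$ are within $o(1)$ of distinct positive constants, and $\nu=1+o(1)$. With $\bar\theta=1+\sqrt{N/T}$,*
$$\max_{k\in J}|\theta_k-\bar\theta|\le C\rho^{4/3}+T^{-3/5}=o(\rho).$$

*(b) $\|\mathcal U'\operatorname{diag}(f)\|\lesssim\rho\|f\|_\infty+T^{-1/2}\|f\|$ for all $f\in\mathbb C^{T+N}$.*

*(c) $\max s_{pq}\lesssim T^{-1}$, $\|B\mathbf 1\|_\infty\lesssim T^{-1/2}$ and $\|B\|\lesssim T^{-1/2}$.*

*(d) If $R\lesssim1$, then $\|\mathcal U'\operatorname{diag}(B\mathbf 1)\mathcal U\|\lesssim T^{-1}$.*

The next three lemmas hold uniformly over samples $X$ satisfying (a)–(d). We abbreviate by *w.o.p.* (with overwhelming probability) that the bootstrap probability of failure decays faster than any power of $T$.

Let $z_*>\theta$ be given by $z_*^2=(\theta^2+1)(\theta^2+c)/\theta^2$, and let $\delta=(z_*-\theta)/4$. For $|z|>\theta+\delta$, set $G_0(z)=(z-\chi(H))^{-1}$, where $\chi$ clips eigenvalues to $[-\theta-\delta,\theta+\delta]$.

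**Lemma 6.3.** *W.o.p., $\|H\|<\theta+\delta$. There are analytic functions $z_1,z_2$ on $\{|z|>\theta+\delta\}$, depending only on $X$ and real on the real axis, that converge locally uniformly to the solution of*
$$z_1=z-c/z_2,\qquad z_2=z-1/z_1,\qquad z_i/z\to1\text{ at infinity}.\tag{2}$$
*Put $g=\Pi_1/z_1+\Pi_2/z_2$. For given unit vectors $a,b$, w.o.p. and uniformly for $z$ in compact sets,*
$$a'(G_0-g)b=\tilde O(T^{-1/2}),\qquad\mathcal U'(G_0-g)a=\tilde O(\rho),\qquad\mathcal U'(G_0-g)\mathcal U=\tilde O(\rho).\tag{3}$$
*If $R\lesssim1$, then $\mathcal U'(\mathrm E^*G_0-g)\mathcal U=\tilde O(T^{-1})$.*

**Lemma 6.4.** *(a) W.o.p., for $j,k\le r$ and suitable signs, $\|u_j^*-u_j\|\le C/\sqrt T$ and $u_k'(u_j^*-u_j)=\tilde O(1/T)$.*

*(b) W.o.p., $u_k'u_j^*=\tilde O(\rho/\sqrt T)$ for all $k\le r$ and $j\in J$.*

*(c) $\operatorname{tr}\bar Q_j=\omega+o(1)$ uniformly in $j\in J$.*

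*(d) $\|(I-P_R)Q_J(I-P_R)\|\lesssim\rho^2$.*

The last lemma makes precise the scrambling of the superfluous factors.

**Lemma 6.5.** *There is a constant $C_*$ such that, uniformly in $j\in J$:*

*(a) if $L\ge(\log T)^{C_*}$, then $\|\bar Q_j\|\le C/\log^3T$;*

*(b) if $L<(\log T)^{C_*}$, then $\|L\bar Q_j-\omega I_L\|=o(1)$.*

We prove these lemmas first and the results of Section 3 afterwards.

**Proof of Lemma 6.1.** Let $\bar F=F(F'F)^{-1/2}$. By Assumption 1, both $\|\bar F-F/\sqrt T\|$ and $\|XX'/(NT)-\bar F\Sigma_\Lambda\bar F'\|$ are $O_P(n^{-1/2})$. Davis–Kahan gives the bound on $u_j$.

Put $\tilde C=P_RX$ and $e^*=\tilde e\circ\eta$. Both $\tilde C$ and $\tilde e$ arise from $X$ by a projection on the left, and also by one on the right. Their rows and columns are therefore no longer than those of $X$. Computing second moments entry by entry,
$$\mathrm E^*\|\tilde Ce^{*\prime}+e^*\tilde C'+e^*e^{*\prime}\|_F^2\le C\sum_i\|X_{\cdot i}\|^4+C\sum_t\|X_{t\cdot}\|^4=O_P(N^2T^2/n).$$
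The matrix on the left is $X^*X^{*\prime}-\tilde C\tilde C'$, and the first $r$ eigenvalue gaps of $\tilde C\tilde C'$ are of order $NT$. Davis–Kahan gives the bound on $u_j^*$.

Finally, $\|(I-P_R)\mu\|^2=O_P(T/n)$. Given $X$, $\varepsilon'(I-P_R)\varepsilon$ has mean $\sigma^2(T-R)$ and variance $O(T)$, while $\{\mathbf 1'(I-P_R)\varepsilon\}^2/T=O_P(1)$. Since $R\le T/2$, $\hat\sigma^2\to_P\sigma^2$. □

**Proof of Lemma 6.2.** (a) The first claim follows from the preceding proof. Since $X-e$ has rank $r$, its singular values interlace as $d_{k+r}(e)\le d_k\le d_{k-r}(e)$ for $k>r$. Thus $\|\tilde e\|\le\|e\|\le C\sqrt T$ and $0\le\|e\|_F^2-\|\tilde e\|_F^2\le CRT$, which gives $\nu\to1$.

We now use eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10). For any $x>0$, with probability tending to one, the largest $n/2$ eigenvalues of $ee'/T$ are within $T^{-2/3+x}$ of the corresponding Marchenko–Pastur quantiles. The $k$th quantile is $\bar\theta^2-O((k/T)^{2/3})$. Interlacing completes the proof of (a).

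(b) The law of $X$ is invariant under orthogonal transformations on either side. Hence $U=(u_1,\dots,u_R)$ can be represented as $Z(Z'Z)^{-1/2}$, with $Z$ standard Gaussian. The usual bounds on Gaussian singular values and a union bound give
$$\|U'\operatorname{diag}(\mathbf 1_I)U\|\le C(R+|I|\log T)/T$$
for all sets $I$. Integrate this over the nonempty level sets of $|f|^2$. The $v_k$ are treated in the same way.

(c) We may replace $\tilde e$ by $O_1\tilde eO_2$, with independent uniform rotations $O_1,O_2$. The Frobenius norm of its $I_1\times I_2$ submatrix is $C\sqrt T$-Lipschitz in the rotations and has mean square $\nu|I_1||I_2|$. It is therefore sub-Gaussian about $(\nu|I_1||I_2|)^{1/2}$ with scale $C$. Union bounds over single entries, whole rows and whole columns give the first two claims.

A union bound over all $I_1,I_2$ bounds the deviation by $C\{(|I_1|+|I_2|)\log T\}^{1/2}$. Consequently,
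$$|\mathbf 1_{I_1}'B\mathbf 1_{I_2}|\lesssim T^{-1/2}(|I_1||I_2|)^{1/2}.$$
A nonnegative unit vector satisfies $f=\int_0^\infty\mathbf 1_{\{f>x\}}dx$ and $\int_0^\infty|\{f>x\}|^{1/2}dx\le C\sqrt{\log T}$. Splitting vectors into positive and negative parts bounds $\|B\|$.

(d) Given $U$ and the singular values, the law of $\tilde e\tilde e'$ is invariant under rotations that fix $U$. Its mean is $\nu NT(I-UU')/(T-R)$. By (b), the entries of $U$ are $\tilde O(T^{-1/2})$. Hence $T(B\mathbf 1)_t=(\tilde e\tilde e')_{tt}-\nu N$ has conditional mean $\tilde O(1)$.

As a function of the rotation, $\operatorname{tr}\{\operatorname{diag}(u_j\circ u_k)\tilde e\tilde e'\}$ has Lipschitz constant at most $2\|\tilde e\|^2\|u_j\circ u_k\|\lesssim\sqrt T$. Its fluctuation is thus $\tilde O(1)$. This proves (d) for the first block, and the second is symmetric.

It remains to bound $U_J'F$. Let $V_J=(v_k)_{k\in J}$. From $\|F\Lambda'V_J\|\le d_{r+1}+\|e\|$ we get $\|\Lambda'V_J\|=O_P(1)$. Gaussian conditioning gives
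$$F=X\Lambda(I+\Lambda'\Lambda)^{-1}+Z(I+\Lambda'\Lambda)^{-1/2},$$
with $Z$ standard Gaussian and independent of $(X,\Lambda)$. Since $\|U_J'X\Lambda\|\le d_{r+1}\|V_J'\Lambda\|$, we obtain $\|U_J'F\|=O_P(T^{-1/2}+\rho)$. □

**Proof of Lemma 6.3.** Consider a rectangular matrix with independent centered Gaussian entries. Let $\sigma_1^2,\sigma_2^2$ be the largest row and column sums of its variances, and $\sigma_*^2$ the largest variance. For every $x\in(0,1/2]$, its expected norm is at most $(1+x)(\sigma_1+\sigma_2)+C_x\sigma_*\sqrt{\log n}$ (Bandeira and van Handel, 2016, Theorem 3.1). By Lemma 6.2 (c), $\mathrm E^*\|H\|\le\theta+o(1)$, and concentration gives the first claim. We may therefore differentiate $G_0$ as a resolvent inside expectations, with an error smaller than any power of $T$.

The map $H\mapsto G_0$ is bounded and Lipschitz in the Frobenius norm. Hence $a'G_0b$ is sub-Gaussian with scale $\tilde O(T^{-1/2})$. Nets of the unit sphere of $\mathbb R^{2R}$ and a grid in $z$ give (3) with $\mathrm E^*G_0$ in place of $g$.

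The law of $H$ is invariant under conjugation by diagonal sign matrices, so $\mathrm E^*G_0$ is diagonal. Call it $\bar g$, and identify diagonal matrices with vectors. Integration by parts gives
$$\mathrm E^*(HG_0)_{pp}=\sum_qs_{pq}\mathrm E^*\big\{(G_0)_{pp}(G_0)_{qq}+(G_0)_{pq}^2\big\}.$$
The entries of $G_0$ have variance $\tilde O(1/T)$, the row sums of $s$ are bounded, and $\sum_q|(G_0)_{pq}|^2\le C$. Therefore
$$\bar g_p\{z-(s\bar g)_p\}=1+\tilde O(1/T).\tag{4}$$

Define $z_i=z-(s^0\bar g)_p$ for $p$ in block $i$. Since $\|B\bar g\|\lesssim1$, each block contains some $p$ with $(B\bar g)_p=o(1)$. Then (4) shows that $|z_i|\ge1/C$, and it can be rewritten as
$$\bar g_p-g_p=g_p\bar g_p(B\bar g)_p+\tilde O(1/T).$$
This gives $\|\bar g-g\|\lesssim1$, and so $\|B(\bar g-g)\|\lesssim T^{-1/2}$. On each block, $Bg$ is a bounded multiple of $B\mathbf 1$. Substituting back,
$$\|\bar g-g\|_\infty\lesssim T^{-1/2},\qquad\|\bar g-g-g\circ g\circ(Bg)\|\lesssim T^{-1/2},\tag{5}$$
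where the second norm is Euclidean.

The first bound in (5) completes (3). It also shows that $z_1,z_2$ satisfy the two equations in (2) up to $o(1)$. They obey $|z_i-z|\le C/(|z|-\theta-\delta)$, so Montel's theorem gives the stated convergence.

If $R\lesssim1$, entrywise products of columns of $\mathcal U$ have norm $\tilde O(T^{-1/2})$. The second bound in (5) and Lemma 6.2 (d) then give the last claim. □

**Proof of Lemma 6.4.** Statements about $H$ hold w.o.p., and dots denote derivatives in $z$.

*Part 1: the true factors.* Put $w_k^\pm=(u_k\pm v_k)/\sqrt2$. For $j\le r$, Davis–Kahan gives $\|w_j-w_j^+\|\le C/\sqrt T$. Hence
$$(\ell_j\mp\theta_k)\,w_k^{\pm\prime}w_j=w_k^{\pm\prime}Hw_j=\tilde O(T^{-1/2}).$$
For $k\le r$ with $k\ne j$, the factor $|\ell_j\mp\theta_k|$ is of order $\sqrt T$. For $k=j$, use $1-u_j'u_j^*=\|u_j^*-u_j\|^2/2$. This proves (a).

*Part 2: the superfluous factors.* Let $\Phi=z_1z_2$. The solution of (2) satisfies
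$$zz_1=\Phi+1,\qquad zz_2=\Phi+c,\qquad z^2\Phi=(\Phi+1)(\Phi+c).\tag{6}$$
For real $z>\theta$, its $\Phi$ is the larger root, has positive derivative, and equals $\theta^2$ at $z_*$.

Let $M=\mathcal U'G_0\mathcal U$ and $\mathcal K=M^{-1}-\Theta$. By (3) and Cauchy's formula, near $z_*$,
$$\mathcal K(z)=\bigoplus_{k\le R}\begin{pmatrix}z_1&-\theta_k\\-\theta_k&z_2\end{pmatrix}+\mathcal R(z),\qquad\|\mathcal R\|+\|\dot{\mathcal R}\|\lesssim\rho.\tag{7}$$
For real $z>\theta+\delta$, the number of $\ell_j>z$ equals the number of eigenvalues above one of $G_0^{1/2}\mathcal U\Theta\mathcal U'G_0^{1/2}$. These are eigenvalues of $M^{1/2}\Theta M^{1/2}$, so the count equals the number of negative eigenvalues of $\mathcal K(z)$. By (7), it is $R$ at any fixed point just below $z_*$ and $r$ just above. Thus $\ell_j=z_*+o(1)$ uniformly in $j\in J$.

For $j\in J$, put $x_j=\mathcal U'w_j$. The eigenvalue equation gives
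$$\mathcal K(\ell_j)x_j=0,\qquad w_j=G_0(\ell_j)\,\mathcal UM(\ell_j)^{-1}x_j,\tag{8}$$
and so $1/C\le\|x_j\|\le1$. The first $r$ blocks in (7) have inverses of norm $O(T^{-1/2})$. This proves (b).

Let $\bar z$ be the solution near $z_*$ of $\Phi(\bar z)=\bar\theta^2$. Evaluated at $\bar z$, the vector $\phi=(\sqrt{z_2},\sqrt{z_1})'/\dot\Phi^{1/2}$ spans the kernel of a block in (7) with $\theta_k=\bar\theta$. It satisfies $\phi_1^2\dot z_1+\phi_2^2\dot z_2=1$. By (7), (8) and Lemma 6.2 (a), $\Phi(\ell_j)-\bar\theta^2=\tilde O(\rho)$. Hence
$$\ell_j=\bar z+\tilde O(\rho),\qquad x_j=(0,\beta_j\otimes\phi)+\tilde O(\rho)\tag{9}$$
for bounded vectors $\beta_j\in\mathbb R^L$.

Insert (9) into the second equation of (8), and use $\mathcal U'G_0^2\mathcal U=-\dot M=-\mathcal U'\dot g\,\mathcal U+\tilde O(\rho)$. Orthonormality of the $w_j$ then gives the first of
$$\beta_j'\beta_k=\delta_{jk}+\tilde O(\rho),\qquad U_J'u_j^*=\sqrt2\,\phi_1\beta_j+\tilde O(\rho),\tag{10}$$
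and the second follows from (9). Differentiating (6) gives $2z=(1-c/\Phi^2)\dot\Phi$. Therefore
$$2\phi_1^2=\frac{2z_2}{\dot\Phi}\to\frac{\theta^4-c}{\theta^2(\theta^2+1)}=\omega,$$
which proves (c).

*Part 3: the other directions.* Let $G(z)=(z-\mathcal U\Theta\mathcal U'-H)^{-1}$. Two applications of the resolvent identity give
$$G=G_0+G_0\,\mathcal U\mathcal N\mathcal U'G_0,\qquad\|\mathcal N\|\le C(1+\|G\|).\tag{11}$$
The bound holds because $\mathcal U\mathcal N\mathcal U'=(z-H)(G-G_0)(z-H)$.

Take a unit vector $a$ with $\mathcal U'a=0$. By (3), $\mathcal U'G_0a=\tilde O(\rho)$. The circle $|z-z_*|=\delta$ encloses exactly the $\ell_j$ with $j\in J$. On it $\|G\|\le C$, and $G_0$ is analytic inside. Integrating $a'Ga$ along the circle gives $\sum_{j\in J}(a'w_j)^2\lesssim\rho^2$. Take expectations and then the supremum over $a$ to obtain (d). □

**Proof of Lemma 6.5.** *Part 1: many superfluous factors.* Let $h=\rho/\log^3T$, and take $z$ with $\operatorname{Im}z=h$ and $|\operatorname{Re}z-z_*|\le\delta$. Then $\|G\|\le1/h\lesssim1/\rho$ always. For a coordinate vector $\iota_p$, Lemma 6.2 (b) and (3) give $\mathcal U'G_0\iota_p=\tilde O(\rho)$. By (11), w.o.p.,
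$$G_{pp}=g_p+\tilde O(\rho),\qquad\|G\iota_p\|\lesssim1,\qquad\|G\|_F\lesssim\sqrt T.$$

Let $f$ be the diagonal of $G$. Integration by parts in $\mathrm E^*(HG)$ gives the exact identity
$$\mathrm E^*\big[\{z-\mathcal U\Theta\mathcal U'-\operatorname{diag}(sf)-s\circ G\}G\big]=I.\tag{12}$$
We replace $\operatorname{diag}(sf)+s\circ G$ by $\operatorname{diag}(s^0\mathrm E^*f)$. There are three errors.

* First, $\|s\circ G\|\le\|G\|_F\max s_{pq}\lesssim T^{-1/2}$.
* Second, $\|Bf\|\lesssim1$ and $\|Bf\|_\infty\le\|Bg\|_\infty+C\|f-g\|_\infty\lesssim\rho$. By Lemma 6.2 (b), $\|\mathcal U'\operatorname{diag}(Bf)\|\lesssim\rho^2+T^{-1/2}$.
* Third, the entries of $s^0f$ are $\nu T^{-1}\operatorname{tr}(\Pi_iG)$. By the Gaussian Poincaré inequality, their variances are $\lesssim T^{-3}\mathrm E^*\|G\Pi_iG\|_F^2\lesssim(Th)^{-2}$.

Let $\zeta_i$ be the value of $z-s^0\mathrm E^*f$ on block $i$. Then $|\zeta_i|\le C$ and $\operatorname{Im}\zeta_i\ge h$. Multiplying (12) by $\mathcal U'$ and $\mathcal U$, we obtain
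$$\mathcal U'(\mathrm E^*G)\,\mathcal U=\Big(\bigoplus_{k\le R}A_k^{-1}\Big)(I+\mathcal E),\qquad A_k=\begin{pmatrix}\zeta_1&-\theta_k\\-\theta_k&\zeta_2\end{pmatrix},\qquad\|\mathcal E\|\lesssim\rho+R^{-1/2}.\tag{13}$$
If $C_*$ is large enough, $\|\mathcal E\|\le\log^{-4}T$.

We claim that $\Delta_k=|\det A_k|>\rho/5$ for all $k\in J$. Otherwise, Lemma 6.2 (a) gives $\Delta_k\le\rho/4$ for all $k\in J$. Put $\zeta=\operatorname{Im}(\zeta_1+\zeta_2)\ge2h$. Each column of $A_k^{-1}$ has an entry of modulus $\theta_k/\Delta_k\ge1/\Delta_k$, so
$$-\operatorname{Im}\operatorname{tr}A_k^{-1}=\sum_{i=1,2}(\operatorname{Im}\zeta_i)\|A_k^{-1}\iota_i\|^2\ge\zeta/\Delta_k^2.$$
Also $\|A_k^{-1}\|\le C/\Delta_k$ and $\|\mathcal E\|=o(\zeta/\Delta_k)$. Since $-\operatorname{Im}G$ is positive semidefinite, the definition of $\zeta$ and (13) give
$$\zeta\ge-\frac\nu T\operatorname{Im}\operatorname{tr}\mathrm E^*G\ge\frac\nu T\sum_{k\in J}\Big(\frac\zeta{\Delta_k^2}-\frac{C\|\mathcal E\|}{\Delta_k}\Big)\ge\frac{8\nu L}R\,\zeta.$$
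This is a contradiction, and the claim follows.

Hence $|a'(\mathrm E^*G)a|\le C/\rho$ for each unit vector $a$ in the span of $U_J$. The function $h\,a'Ga$ of the multipliers has Lipschitz constant $\lesssim T^{-1/2}/h\lesssim R^{-1/2}$. For $C_*$ large, concentration gives $h|a'Ga|\le C/\log^3T$ w.o.p., simultaneously on a grid of values of $\operatorname{Re}z$ with mesh $h$. At a grid point within $h$ of $\ell_j$, the spectral decomposition gives $(a'w_j)^2\le2h|\operatorname{Im}a'Ga|$. Take expectations and then the supremum over $a$. This proves (a).

*Part 2: reduction to an $L\times L$ matrix.* Now $R\lesssim1$, so $\rho\lesssim T^{-1/2}$. Evaluate all functions at $\bar z$. For $k,l\in J$, put
$$a_k=z_1\phi_1u_k+z_2\phi_2v_k,\qquad Y_{kl}=\sqrt T\,a_k'(G_0-g)a_l.$$
With $M_0=\mathcal U'g\,\mathcal U$, the remainder in (7) is $\mathcal R=-M_0^{-1}(M-M_0)M_0^{-1}+\tilde O(\rho^2)$. Multiply each pair of equations indexed by $J$ in $\mathcal K(\ell_j)x_j=0$ by $\phi'$, and expand about $\bar z$. Using (9) and Lemma 6.2 (a),
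$$Y\beta_j=\sqrt T(\ell_j-\bar z)\beta_j+\tilde O(T^{-1/10}).\tag{14}$$

*Part 3: Gaussian approximation.* By Lemma 6.3, $\mathrm E^*Y=\tilde O(T^{-1/2})$. We use Theorem 6.1.1 of Nourdin and Peccati (2012), with Mehler's formula, in the following form. Let $W$ be a centered Lipschitz function of $\eta$ with values in $\mathbb R^d$, and let $\Sigma$ be positive definite. With an independent copy $\eta^\dagger$, put
$$\tilde\eta=\gamma\eta+\sqrt{1-\gamma^2}\,\eta^\dagger,\qquad\mathcal T_{ab}=\int_0^1\mathrm E^*\big[\langle\nabla W_a(\eta),\nabla W_b(\tilde\eta)\rangle\mid\eta\big]d\gamma.$$
Then the Wasserstein distance from $W$ to $\mathrm N(0,\Sigma)$ is at most $\sqrt d\,\|\Sigma^{-1}\|\|\Sigma\|^{1/2}(\mathrm E^*\|\mathcal T-\Sigma\|_F^2)^{1/2}$.

We apply this to the centered $Y_{kl}$, $k\le l$. Their derivatives are, w.o.p.,
$$\partial Y_{kl}/\partial\eta_{ti}=\sqrt{Ts_{ti}}\,\big\{(G_0a_k)_t(G_0a_l)_i+(G_0a_l)_t(G_0a_k)_i\big\},$$
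where the signs of $\tilde e$ have been absorbed into $\eta$. By (3), $\|G_0a_k\|_\infty\lesssim T^{-1/2}$. Replacing $s$ by $s^0$ in an inner product of two gradients therefore costs $\tilde O(\|B\|)=\tilde O(T^{-1/2})$.

Let $\tilde G_0$ be $G_0$ computed from $\tilde\eta$, and let $\Psi_i=G_0\Pi_i\tilde G_0$. After the replacement, $\langle\nabla Y_{kl}(\eta),\nabla Y_{k'l'}(\tilde\eta)\rangle$ is the sum of $\nu(a_k'\Psi_1a_{k'})(a_l'\Psi_2a_{l'})$ and the three terms obtained by exchanging $k$ with $l$, or $k'$ with $l'$, or both.

Each $a_k'\Psi_ia_l$ concentrates at scale $\tilde O(T^{-1/2})$. By sign symmetry, $\psi=\mathrm E^*\Psi_i$ is diagonal. Integrating by parts in $\bar z\Psi_i=\Pi_i\tilde G_0+H\Psi_i$, exactly as for (4), gives
$$\psi_p\{\bar z-(s\bar g)_p\}=\bar g_p\{(\Pi_i)_{pp}+\gamma(s\psi)_p\}+\tilde O(1/T).$$
By (4), (5) and $\|B\psi\|\lesssim1$, the vector $\psi$ is within Euclidean distance $\tilde O(1)$ of a vector that is constant on each block. Since $\|a_k\circ a_l\|\lesssim T^{-1/2}$,
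$$a_k'\Psi_ia_l=b_i(\gamma)\delta_{kl}+\tilde O(T^{-1/2})$$
for bounded numbers $b_i(\gamma)$ that depend only on $X$. For $\gamma\ge0$, the Hermite expansion gives $\mathrm E^*a_k'\Psi_ia_k\ge\|\Pi_i\mathrm E^*G_0a_k\|^2=\phi_i^2+o(1)$. Thus $b_i(\gamma)\ge1/C$.

It follows that, in mean square,
$$\mathcal T_{kl,k'l'}=\sigma_Y^2(\delta_{kk'}\delta_{ll'}+\delta_{kl'}\delta_{lk'})+\tilde O(T^{-1/2}),\qquad1/C\le\sigma_Y\le C.$$
So $Y$ can be coupled with a matrix $Y^0$ from the Gaussian orthogonal ensemble in such a way that $\mathrm E^*\|Y-\sigma_YY^0\|\lesssim T^{-1/2}$.

*Part 4: eigenvectors.* The decreasingly ordered eigenvalues $\ell_k^0$ of $Y^0$ have density proportional to $\prod_{k<l}(\ell_k^0-\ell_l^0)\exp\{-\sum_k(\ell_k^0)^2/4\}$, which vanishes on the boundary of its domain. Integration by parts gives $\mathrm E\sum_{l\ne k}(\ell_k^0-\ell_l^0)^{-1}=\mathrm E\ell_k^0/2$. Summing over the largest $j$ eigenvalues shows that $\mathrm E(\ell_j^0-\ell_{j+1}^0)^{-1}\le L^2$.

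By (10), the $\beta_j$ are within $\tilde O(T^{-1/2})$ of an orthonormal basis $(o_j)$. By (14) and Markov's inequality, outside an event of probability $\tilde O(T^{-2/5})$,
$$\Big\|\sigma_YY^0-\sum_{j\in J}\sqrt T(\ell_j-\bar z)\,o_jo_j'\Big\|\lesssim T^{-1/10}.$$
By Davis–Kahan and the bound on inverse gaps, $o_jo_j'$ is within $\tilde O(T^{-1/10})$ in mean of the corresponding eigenprojection of $Y^0$. That projection has mean $I_L/L$ by orthogonal invariance. Now (10) gives $\bar Q_j=2\phi_1^2I_L/L+\tilde O(T^{-1/10})$, which proves (b). □

**Proof of Theorem 1.** The conditions say that $\tau\to\infty$, $\tau=o(T)$, $T/n=o(\tau)$ and $R=O(\tau^4)$.

Let $\xi$ have i.i.d. centered entries and be independent of $X$. The Jensen and Marcinkiewicz–Zygmund inequalities give $\mathrm E(\xi'Q_j\xi)^k\le C_k\mathrm E\xi_1^{2k}$. Split $\varepsilon_t$ into a centered bounded part and a centered remainder with eighth moment at most $x$. Use $k=8$ for the first part and $k=4$ for the second. For each $b>0$,
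$$P\Big(\max_{j\le R}\varepsilon'Q_j\varepsilon>b\tau\Big)\le C_bR\,(C_x\tau^{-8}+x\tau^{-4}).$$
Since $x$ is arbitrary, $\max_j\varepsilon'Q_j\varepsilon=o_P(\tau)$.

By Lemma 6.1,
$$\sum_{j\notin m_0}\mu'Q_j\mu\le\mathrm E^*\|(I-P_{m_0}^*)\mu\|^2=O_P(T/n).$$
Hence $\max_{j\notin m_0}y'Q_jy=o_P(\tau)$. The same lemma gives $y'Q_jy/T\to_P\alpha_j^2$ for $j\in m_0$. With probability tending to one, the summands in (1) therefore exceed $\tau\sigma^2/2$ for $j\notin m_0$ and are below $-\tau\sigma^2/2$ for $j\in m_0$.

The last term in (1) is nonnegative. For $m=m_0$ it is at most $\|y\|^2\mathrm E^*\|P_{m_0}^*-P_{m_0}\|^2=o_P(\tau)$. Thus $m_0$ is the unique minimizer. □

**Proof of Theorem 2.** Let $\Lambda=\mathbf 1$. Let $F_t=0$ for $t<R$ and $F_t=\{T/(T-R+1)\}^{1/2}$ otherwise. For $t<R$, let row $t$ of $e$ be $\sigma_t\sqrt N\,b_t'$. Here the $\sigma_t\in[1,2]$ are distinct, and $(b_t)$ is a uniformly distributed orthonormal system orthogonal to $\Lambda$. Set the other rows to zero. Assumption 1 holds.

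The panel has rank $R$. Its left singular vectors are $F/\sqrt T$ and the dummies for periods $1,\dots,R-1$. Hence $\tilde e=0$ and $X^*=X$. By (1), the dummy for period $t$ is selected whenever $\varepsilon_t^2>\tau\hat\sigma^2$.

Choose a subsequence along which $\tau_k\ge1$ increases strictly and $R_k/\tau_k^4\ge4^k$. Take a symmetric law with $P(\varepsilon_t^2=2\tau_k)=2^{-k-2}\tau_k^{-4}$, and place the remaining mass on two points so that the variance is one. Its eighth moment is finite. Since $(R_k-1)P(\varepsilon_t^2=2\tau_k)\to\infty$ and $\hat\sigma^2\to_P1$, some dummy is selected with probability tending to one along the subsequence. □

**Proof of Theorem 3.** Let $\xi=U_J'y$. By Lemma 6.2, $\|\xi-U_J'\varepsilon\|=o_P(1)$, and $U_J'\varepsilon\sim\mathrm N(0,\sigma^2I_L)$ is independent of $X$. For a model $m$, put $S=m\cap J$, and let $\xi_S$ be $\xi$ with its entries outside $S$ set to zero.

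*Part 1: expansion of the criterion.* Take $j\le r$. Lemma 6.1 gives $\|(I-P_{\{1,\dots,r\}})\mu\|=O_P(1)$, and $\varepsilon$ is independent of $(X,\eta)$. Also $\|y\|=O_P(\sqrt T)$ and $\|P_Jy\|=O_P(\sqrt L)$. Lemma 6.4 (a) then shows that $(u_j^*-u_j)'y$ and $\max_m|(u_j^*-u_j)'P_my|$ are $o_P(1)$ in bootstrap mean square. Hence
$$(y'Q_jy)^{1/2}=|u_j'y|+o_P(1),\qquad\max_{m\ni j}y'(I-P_m)Q_j(I-P_m)y=o_P(1).\tag{15}$$

The indices in $S$ contribute $\tau\hat\sigma^2|S|-2y'Q_SP_my+y'P_mQ_SP_my$ to (1). By Lemma 6.4 (b) and Gaussian tail bounds, with probability tending to one,
$$\|Q_S^{1/2}P_{m_1}y\|\lesssim\rho|S|^{1/2},\qquad\|Q_S^{1/2}y\|+\|P_Sy\|\lesssim|S|^{1/2}$$
for all $S\subseteq J$ and $m_1\subseteq\{1,\dots,r\}$. Removing the components of $y$ and $P_my$ along $u_1,\dots,u_r$ therefore changes the contribution by $\tilde O(\rho|S|)$.

The component $(I-P_R)y$ then enters only through $y'f_S$, where $f_S=(I-P_R)Q_SP_Sy$. By Lemma 6.4 (d), $\|f_S\|\lesssim\rho|S|^{1/2}$. Given $(X,F)$, the vectors $f_S$ are independent of $(I-P_R)\varepsilon$. There are at most $T^k$ sets of size $k$, so a union bound gives $y'f_S=\tilde O(\rho|S|)$ for all $S$.

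We have shown that, uniformly in $m$,
$$T\hat\Gamma_\kappa(m)=\|y\|^2+\sum_{j\in m\setminus J}(\tau\hat\sigma^2-y'Q_jy)+\sum_{j\in S}\big(\tau\hat\sigma^2-2\xi'\bar Q_j\xi_S+\xi_S'\bar Q_j\xi_S\big)+(1+|S|)\,o_P(1).\tag{16}$$

*Part 2: fixed $L$.* By Lemma 6.5 (b), the second sum in (16) is
$$|S|\big(\tau\hat\sigma^2-\omega\|\xi_S\|^2/L\big)+o_P(1).$$
Put $D=\tau\hat\sigma^2-\omega\|\xi\|^2/L$. The leading term is at least $|S|D$, with equality for $S=\emptyset$ and $S=J$. It is therefore minimized by $\emptyset$ if $D>0$ and by $J$ if $D<0$, with margin at least $|D|$. Since $D/\sigma^2$ converges in law to $\tau_0-\omega\chi_L^2/L$, claim (a) follows.

*Part 3: diverging $L$.* Because $\bar Q_j\succeq0$,
$$2\xi'\bar Q_j\xi_S-\xi_S'\bar Q_j\xi_S\le\xi'\bar Q_j\xi.$$
We claim that $\max_{j\in J}\xi'\bar Q_j\xi\le\omega\sigma^2+o_P(1)$. For $L<(\log T)^{C_*}$, this follows from Lemma 6.5 (b) and the law of large numbers. Otherwise, use Lemmas 6.4 (c) and 6.5 (a) with the Gaussian quadratic form bound
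$$P\big(Z'AZ>\operatorname{tr}A+2\sqrt{x\|A\|\operatorname{tr}A}+2x\|A\|\big)\le e^{-x},\qquad A\succeq0,$$
at $x=2\log T$. Since $\tau_0\ge1>\omega$, every term of the second sum in (16) exceeds $(1-\omega)\sigma^2/2$ with probability tending to one. This proves (b).

*Part 4: the true factors.* In both cases $|\hat m\cap J|$ is bounded with probability tending to one, so the relevant remainder in (16) is $o_P(1)$. Given $(X,F)$, $u_j'y$ is normal with variance $\sigma^2$ and independent of $\hat\sigma$. Hence $|u_j'y|-\sqrt\tau\,\hat\sigma$ is bounded away from zero in probability. Claim (c) follows from (15) and (16). □

**Proof of Corollary 3.1.** By Lemma 6.1, $|u_j'y|=\sqrt T|\alpha_j|+O_P(1)$ for $j\le r$. All the claims of consistency follow from this and Theorem 3.

Let $\tau_0<\infty$. If $L$ is fixed, Theorem 3 (a) gives a positive limiting probability of overfitting. If $\alpha_j=0$ for some $j\le r$, then $u_j'y$ is conditionally normal with variance $\sigma^2$. By Theorem 3 (c), $j$ is then selected with probability bounded away from zero. This proves (a).

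A criterion of the kind described in (b) always selects the indices with the largest values of $|u_j'y|$. But $\max_{j\in J}(u_j'y)^2/(2\sigma^2\log L)\to_P1$. Under the stated condition, a superfluous factor therefore outranks a member of $m_0$ with probability tending to one. □
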